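# A NOTE ON THE GROWTH EXPONENTS OF TIHONOV APPROXIMANTS FOR MONOTONE POLYNOMIAL COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Tihonov approximants $x(\varepsilon)$ of an unsolvable monotone complementarity problem tend to infinity as $\varepsilon\downarrow0$. We find all rates at which this can happen when the operator is polynomial and monotone on the nonnegative orthant. There is always a nonzero integer $\nu$ such that $\|x(\varepsilon)\|\sim c\,\varepsilon^{-\nu/(2\nu-1)}$ with $c>0$. For each dimension and degree we determine exactly which integers occur. The same integer gives the order of the complementarity gap, the least size of solutions of perturbed problems, and the rate at which proximal point iterates diverge.

AMS(MOS) Classification: 90C33, 47H05, 90C23

Keywords: Monotone operators, polynomial complementarity, Tihonov regularization, growth exponents, proximal point algorithm.

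## SIGNIFICANCE AND EXPLANATION

A regularization method may be applied to a problem that turns out to have no solution. For monotone polynomial data its output can then diverge only at certain speeds, and these are listed here. The speed shows whether the computed points will eventually meet every prescribed tolerance.

## 1. Introduction

For $F:\Re^n\to\Re^n$, let $NLCP(F)$ denote the system
$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0 .$$
It is *feasible* if the two inequalities can be satisfied. Let $\mathcal P(n,d)$ be the class of polynomial operators on $\Re^n$ of degree at most $d$ which are *monotone on the orthant*:
$$\langle F(x)-F(y),\,x-y\rangle\ge0\qquad\forall\,x,y\ge0 .$$
These classes contain the Karush–Kuhn–Tucker operators of convex polynomial programs in nonnegative variables. When $d=1$, feasibility implies solvability [Eaves, 1971]. For nonlinear monotone operators it does not [Megiddo, 1977], [Garcia, 1977].

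Let $F\in\mathcal P(n,d)$ and $\varepsilon>0$. Since $F+\varepsilon I$ is continuous and strongly monotone on the orthant, $NLCP(F+\varepsilon I)$ has exactly one solution $x(\varepsilon)$, the *approximant* [Facchinei & Pang, 2003, Theorem 2.3.3]. Subramanian [1985], sharpening results in [Brézis, 1973], studied its growth. As $\varepsilon\downarrow0$, the norm $\|x(\varepsilon)\|$ does not decrease and $\varepsilon\|x(\varepsilon)\|$ does not increase. The approximants stay bounded precisely when $NLCP(F)$ is solvable.

For an unsolvable polynomial problem, it follows by semialgebraicity that $\|x(\varepsilon)\|\sim c\,\varepsilon^{-\alpha}$ for some rational $\alpha\in(0,1]$. We ask: *which numbers $\alpha$ occur?*

Theorem 3.1 answers this for every $n$ and $d$. Over all dimensions and degrees, the exponents are exactly
$$\tfrac13,\ \tfrac25,\ \tfrac37,\ \tfrac49,\ \dots\qquad\text{and}\qquad\dots,\ \tfrac47,\ \tfrac35,\ \tfrac23,\ 1 .$$
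They have the form $\nu/(2\nu-1)$. In $\mathcal P(n,d)$ the possible $\nu$ are the integers reached from $1$ in at most $n-1$ steps $w\mapsto1-mw$, with $m\in\{1,\dots,d\}$, without visiting $0$. Section 4 applies this to approximate solutions and to the proximal point algorithm.

The closest earlier results known to us are of three kinds. The asymptotic theory of [Pazy, 1971] and [Reich, 1981] identifies the linear rate of escape of iterates and resolvents. It thus separates $\alpha=1$ from $\alpha<1$, but gives no exponent in the second case. Sznajder and Gowda [1999] study convergence of the whole regularized trajectory for polynomial $P_0$ operators. Finally, consistent convex polynomial systems have Hölder error bounds with explicit exponents [Wang & Pang, 1994], [Borwein, Li & Yao, 2014]. The local exponent $d^{-\min\{m,n\}}$ for $m$ inequalities was recently obtained in [Yi, Li & Pong, 2026]. These are worst-case estimates. Theorem 3.1 gives the whole set of attainable exponents, and does not require $F$ to come from a convex program or a saddle function.

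Our notation is as follows. Norms are Euclidean, $e_i$ is the $i$th unit vector, $e=\sum e_i$, and $v_+$ is the projection of $v$ on the orthant $\Re^n_+$. A polynomial *contains* the monomial $u^\beta=\prod u_l^{\beta_l}$ if the corresponding coefficient is nonzero. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ eventually lies between two positive constants.

## 2. Monotone polynomial operators

We begin with a standard comparison.

**2.1 Lemma.** *Let $F\in\mathcal P(n,d)$, $x=x(\varepsilon)$ and $q\in\Re^n$. If $y$ solves $NLCP(F+q)$, then*
$$\langle\varepsilon x-q,\ x-y\rangle\le0. \tag{2.2}$$

**Proof**

Complementarity gives $\langle F(x)+\varepsilon x,y-x\rangle\ge0$ and $\langle F(y)+q,x-y\rangle\ge0$. Add these and use monotonicity. ∎

With $q=0$ we get $\|x(\varepsilon)\|\le\|y\|$ for every solution $y$ of $NLCP(F)$. Conversely, every cluster point of $x(\varepsilon)$ as $\varepsilon\downarrow0$ is a solution. Thus $NLCP(F)$ is unsolvable if and only if $\|x(\varepsilon)\|\to\infty$.

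**2.3 Lemma.** *If $G\in\mathcal P(k,d)$ vanishes at $k+1$ affinely independent points of $\Re^k_+$, then $G\equiv0$.*

**Proof**

Call the points $p^0,\dots,p^k$, and let $u=\sum\lambda_lp^l$ with $\lambda_l>0$ and $\sum\lambda_l=1$. The numbers $\langle G(u),u-p^l\rangle$ are nonnegative, and their sum with weights $\lambda_l$ is zero. Hence all of them vanish. The vectors $u-p^l$ span $\Re^k$, so $G(u)=0$. Thus the polynomial operator $G$ vanishes on an open set. ∎

The Jacobian $J$ of an operator in $\mathcal P(k,d)$ satisfies $\langle Jh,h\rangle\ge0$ for all $h$, at each point of the orthant. In particular,
$$J_{ii}=0\quad\Longrightarrow\quad J_{ij}+J_{ji}=0\quad\forall j. \tag{2.4}$$

**2.5 Lemma.** *Let $H\in\mathcal P(k,d)$, and suppose that $H_i$ depends on $u_i$. Then, for some integer $m\ge2$, either $H_i$ contains $u_i^{m-1}$, or some $H_j$ with $j\ne i$ contains $u_i^m$ with a negative coefficient.*

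**Proof**

Write $u_lH_l(u)=\sum_\mu\gamma^\mu_lu^\mu$ with vectors $\gamma^\mu\in\Re^k$, so that $\gamma^\mu_l=0$ when $\mu_l=0$. Let $P$ be the convex hull of $\{\mu:\gamma^\mu\ne0\}$. By hypothesis the maximum of the $i$th coordinate over $P$ is at least $2$. Choose a vertex $\mu$ of $P$ with $m:=\mu_i\ge2$, and put $\gamma=\gamma^\mu$.

Choose $\sigma$ so that $\langle\sigma,\cdot\rangle$ is maximized over $P$ only at $\mu$, and let $D_s=\operatorname{diag}(s^{\sigma_l})$. The operators $s^{-\langle\sigma,\mu\rangle}D_sH(D_su)$ are monotone on the orthant. As $s\to\infty$ they converge to the operator with components $\gamma_lu^{\mu-e_l}$. Its Jacobian at $e$ is $J_{lj}=\gamma_l(\mu_j-\delta_{lj})$. Hence
$$\langle Jh,h\rangle=\langle\gamma,h\rangle\langle\mu,h\rangle-\sum_l\gamma_lh_l^2\ \ge\ 0\qquad\forall h .$$

From $J_{ii}\ge0$ we get $\gamma_i\ge0$. If $\gamma_i=0$, then (2.4) gives $m\gamma_j=0$ for all $j\neq i$, contradicting $\gamma\ne0$. So $\gamma_i>0$.

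Suppose $j\ne i$ and $\mu_j\ge1$. Taking $h=\mu_je_i-me_j$ gives $\gamma_i\mu_j^2+\gamma_jm^2\le0$, so $\gamma_j<0$. Now $J_{jj}\ge0$ forces $\mu_j=1$ and $J_{jj}=0$. There cannot be two such indices $j,l$, since (2.4) would give $\gamma_j+\gamma_l=0$.

Therefore $\mu=me_i$, or $\mu=me_i+e_j$ with $\gamma_j<0$. These are the two alternatives. ∎

**2.6 Definition.** *A $d$-chain of length $r$ is a sequence of nonzero integers $w_1,\dots,w_r$ such that*
$$w_1=1,\qquad w_{i+1}=1-m_iw_i,\qquad m_i\in\{1,\dots,d\}.$$
*The set of last terms of $d$-chains of length at most $n$ is denoted by $W(n,d)$.*

The signs in a chain alternate. Also, for integers $w\ne0$ and $m\ge1$,
$$|2(1-mw)-1|=|2mw-1|\ \ge\ |2w-1|,\quad\text{with equality only if } m=1. \tag{2.7}$$

Given distinct nonzero reals $\alpha_1,\dots,\alpha_k$, we shall use the curve
$$\Gamma(\theta)=(\theta^{\alpha_1},\dots,\theta^{\alpha_k}),\qquad\theta>0 .$$
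The functions $1,\theta^{\alpha_1},\dots,\theta^{\alpha_k}$ are linearly independent, so $\Gamma$ passes through $k+1$ affinely independent points.

**2.8 Proposition.** *Let $\alpha_1,\dots,\alpha_k$ be distinct nonzero reals and let $\kappa\in\Re$. Suppose that $H\in\mathcal P(k,d)$, that $H(e)=-e_1$, and that*
$$H_j\text{ contains }u^\beta\quad\Longrightarrow\quad\alpha_j+\sum_l\beta_l\alpha_l=\kappa. \tag{2.9}$$
*Then $\kappa\ne0$ and $\alpha_1/\kappa\in W(k,d)$.*

**Proof**

Monotonicity between $0$ and $e$ gives $\sum_iH_i(0)\le-1$. Choose $i_1$ with $H_{i_1}(0)<0$. By (2.9), $\kappa=\alpha_{i_1}\ne0$. The weights $\omega_i=\alpha_i/\kappa$ are distinct and nonzero, and $\omega_{i_1}=1$.

For $i\ne j$, draw an arrow $i\to j$ if $H_j$ contains a power $u_i^m$, $m\ge1$, with a negative coefficient. In that case $m\le d$ and, by (2.9),
$$\omega_j=1-m\omega_i .$$
Call an index *reachable* if it is $i_1$ or the end of a directed path from $i_1$. Reachable indices have integer weights. We prove two claims.

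*First, no directed cycle passes through a reachable index.* By (2.7), every arrow of such a cycle would have $m=1$. Consecutive arrows $i\to j\to l$ then give $\omega_l=\omega_i$, so $l=i$. The Jacobian of $H$ at $0$ thus has $J_{ij}<0$ and $J_{ji}<0$. Neither weight equals $1/2$, so $J_{ii}=J_{jj}=0$ by (2.9). This contradicts (2.4).

*Second, if $i$ is reachable and no arrow leaves $i$, then $i=1$.* Put $g=-H_i$. Since $H(e)=-e_1$, it suffices to show that $g(e)>0$.

The first alternative of Lemma 2.5 would give $\omega_i=1/m$ with $m\ge2$, which is not an integer. The second would give an arrow leaving $i$. Hence $g$ does not depend on $u_i$. By (2.4), $\partial_iH_j=\partial_jg$ for all $j$, on the orthant and therefore identically. It follows that
$$H(u+se_i)=H(u)+s\nabla g(u).$$
Dividing by $s$ and letting $s\to\infty$, we see that $\nabla g$ is monotone on the orthant. So $g$ is convex there. Moreover, $\partial_jg(0)$ is the coefficient of $u_i$ in $H_j$. This is zero for $j=i$, and is nonnegative for $j\ne i$ because no arrow leaves $i$. Consequently
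$$g(u)\ge g(0)\qquad\forall u\ge0 .$$

If $i=i_1$, then $g(e)\ge g(0)>0$. Otherwise $\omega_i\ne1$, so $g(0)=0$ by (2.9), and $g\not\equiv0$ because an arrow enters $i$. Suppose that $g(e)=0$. By (2.9), $g(\Gamma(\theta))=\theta^{\kappa-\alpha_i}g(e)=0$ for all $\theta$. Being convex and nonnegative, $g$ then vanishes on the convex hull of $\Gamma$. This set has interior points, contradicting $g\not\equiv0$. The second claim is proved.

Now start at $i_1$ and follow arrows for as long as possible. By the first claim we stop after visiting at most $k$ indices. By the second we stop at $1$. The weights along the way form a $d$-chain ending in $\omega_1=\alpha_1/\kappa$. ∎

## 3. Growth of approximants

**3.1 Theorem.** *Let $n,d\ge1$.*

a) *If $F\in\mathcal P(n,d)$ and $NLCP(F)$ is unsolvable, there exist $\nu\in W(n,d)$ and $c>0$ such that*
$$\|x(\varepsilon)\|\sim c\,\varepsilon^{-\nu/(2\nu-1)}\qquad(\varepsilon\downarrow0).$$

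b) *Every $\nu\in W(n,d)$ arises in this way from some $F\in\mathcal P(n,d)$.*

We call $\nu$ the *growth index* of $F$.

**Proof**

To prove (a), we rescale $F$ along the path of approximants and apply Proposition 2.8 to the limit.

*Coordinates along the path.* The graph of $\varepsilon\mapsto x(\varepsilon)$ is defined by polynomial equations and inequalities. A semialgebraic function of one variable has a convergent Puiseux expansion to the right of $0$ (see [Basu, Pollack & Roy, 2006]). Thus, for some positive integer $p$ and all small $\varepsilon$,
$$x(\varepsilon)=\sum_{j\ge j_0}b_j\varepsilon^{j/p},\qquad b_j\in\Re^n .$$
Run through the $b_j$ with $j\ne0$ in order of increasing $j$, keeping each one that is not in the span of those already kept. Apply the Gram–Schmidt process to the kept vectors. This gives orthonormal vectors $a_1,\dots,a_k$, with $k\le n$, such that
$$x(\varepsilon)=b_0+\sum_{i=1}^kt_i(\varepsilon)a_i,\qquad t_i(\varepsilon)\sim\tau_i\varepsilon^{-\alpha_i},\qquad\tau_i>0. \tag{3.2}$$
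Here $\alpha_1>\dots>\alpha_k$ are nonzero. Since the approximants are unbounded, $\alpha_1>0$ and $\|x(\varepsilon)\|\sim\tau_1\varepsilon^{-\alpha_1}$. For $u\in\Re^k$ define
$$X_\varepsilon(u)=b_0+\sum_iu_it_i(\varepsilon)a_i .$$

By (3.2), each coordinate $x_l(\varepsilon)$ is a linear combination of $1,t_1,\dots,t_k$, and these functions have pairwise different orders. There are two cases.

If all the coefficients vanish, then $X_\varepsilon(u)_l=0$ and $(a_i)_l=0$ for all $i$.

Otherwise the coefficient of the dominant term is positive, because $x_l(\varepsilon)\ge0$. For each fixed $u$ with positive entries we then have $X_\varepsilon(u)_l>0$ for small $\varepsilon$. In particular $x_l(\varepsilon)>0$, so that $F_l(x(\varepsilon))=-\varepsilon x_l(\varepsilon)$.

We conclude that $X_\varepsilon(u)\ge0$ for each fixed positive $u$ and all small $\varepsilon$, and that for small $\varepsilon$
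$$\langle F(x(\varepsilon)),a_i\rangle=-\varepsilon\langle x(\varepsilon),a_i\rangle=-\varepsilon\big(\langle b_0,a_i\rangle+t_i(\varepsilon)\big). \tag{3.3}$$

*The rescaled operators.* Define polynomial operators $H^\varepsilon$ on $\Re^k$, of degree at most $d$, by
$$H^\varepsilon_i(u)=\frac{t_i(\varepsilon)}{\varepsilon\,t_1(\varepsilon)^2}\,\big\langle F(X_\varepsilon(u)),a_i\big\rangle .$$
For fixed positive $u,v$ and small $\varepsilon$,
$$\langle H^\varepsilon(u)-H^\varepsilon(v),u-v\rangle=\frac{\langle F(X_\varepsilon(u))-F(X_\varepsilon(v)),\,X_\varepsilon(u)-X_\varepsilon(v)\rangle}{\varepsilon\,t_1(\varepsilon)^2}\ge0 .$$
Hence any coefficientwise limit of positive multiples of $H^\varepsilon$, along a sequence $\varepsilon\downarrow0$, belongs to $\mathcal P(k,d)$.

Fix $\theta>0$, and let $u^\varepsilon(\theta)$ have entries $t_i(\varepsilon/\theta)/t_i(\varepsilon)$. Then $u^\varepsilon(\theta)\to\Gamma(\theta)$ and $X_\varepsilon(u^\varepsilon(\theta))=x(\varepsilon/\theta)$. We have $t_1\to\infty$, and $t_i/t_1\to0$ for $i>1$. So (3.3) gives
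$$H_i^\varepsilon(u^\varepsilon(\theta))=-\frac{t_i(\varepsilon)\big(\langle b_0,a_i\rangle+t_i(\varepsilon/\theta)\big)}{\theta\,t_1(\varepsilon)^2}\ \longrightarrow\ -\theta^{\alpha_1-1}\delta_{i1}. \tag{3.4}$$

*Passage to the limit.* Let $L_\varepsilon$ be the largest absolute value of a coefficient of $H^\varepsilon$. Suppose that $L_\varepsilon\to\infty$ along a sequence $\varepsilon\downarrow0$. A subsequence of $H^\varepsilon/L_\varepsilon$ then converges to a nonzero $G\in\mathcal P(k,d)$. By (3.4), $G$ vanishes on $\Gamma$, contradicting Lemma 2.3. So the coefficients stay bounded.

Put $\kappa=2\alpha_1-1$. The coefficient of $u^\beta$ in $H^\varepsilon_i$ is a constant multiple of $t_it^\beta/(\varepsilon t_1^2)$. It is therefore identically zero, or asymptotic to a nonzero multiple of
$$\varepsilon^{\,\kappa-\alpha_i-\sum_l\beta_l\alpha_l}.$$
Boundedness excludes negative exponents, and terms with positive exponent tend to zero. Hence $H^\varepsilon$ converges to an operator $H\in\mathcal P(k,d)$ satisfying (2.9). Taking $\theta=1$ in (3.4) gives $H(e)=-e_1$.

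By Proposition 2.8, $\kappa\ne0$ and
$$\nu:=\frac{\alpha_1}{2\alpha_1-1}\in W(k,d)\subseteq W(n,d).$$
Thus $\alpha_1=\nu/(2\nu-1)$, which is (a).

We turn to (b). Let $w_1,\dots,w_r=\nu$ be a $d$-chain with $r\le n$ and multipliers $m_1,\dots,m_{r-1}$. Define
$$F_i(x)=m_ix_i^{m_i-1}x_{i+1}-x_{i-1}^{m_{i-1}},\qquad1\le i\le r. \tag{3.5}$$
Here $x_0^{m_0}$ means $1$, and the first term is omitted for $i=r$. Put $F_i=0$ for $i>r$. The degree is at most $d$. The off-diagonal part of the Jacobian is skew symmetric, and its diagonal entries are $0$ or $m_i(m_i-1)x_i^{m_i-2}x_{i+1}$. So $F\in\mathcal P(n,d)$.

Set $\xi_1=1$, and solve $F_1(\xi)=\dots=F_{r-1}(\xi)=0$ successively for $\xi_2,\dots,\xi_r$. These numbers are positive, and $b:=-F_r(\xi)>0$. For $0<\varepsilon\le1$ put
$$s=\varepsilon^{-1/(2\nu-1)},\qquad R=s^\nu,\qquad y=\sum_{i\le r}\xi_is^{w_i}e_i .$$
The chain relations give $F_i(y)=s^{1-w_i}F_i(\xi)$ for $i\le r$. Since $s^{1-\nu}=\varepsilon R$, we obtain $F(y)=-b\varepsilon Re_r$. By (2.7),
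$$\frac{\nu-w_i}{2\nu-1}=\frac12\Big(1-\frac{2w_i-1}{2\nu-1}\Big)\ge0,$$
so $s^{w_i}\le R$ and $\|y\|=O(R)$.

The point $y$ solves $NLCP(F+q)$ for $q=b\varepsilon Re_r$. Dividing (2.2) by $\varepsilon$, we get, for $x=x(\varepsilon)$,
$$\|x\|^2+b\,\xi_rR^2\ \le\ \langle x,y\rangle+bRx_r\ \le\ CR\|x\|, \tag{3.6}$$
with $C$ independent of $\varepsilon$. Hence $b\,\xi_rR/C\le\|x\|\le CR$. Since $R=\varepsilon^{-\nu/(2\nu-1)}\to\infty$, the problem is unsolvable and has growth index $\nu$. ∎

**3.7 Corollary.** *Let $F\in\mathcal P(n,d)$ have growth index $\nu$, and put $\alpha=\nu/(2\nu-1)$. Then*

a) $\alpha\in[\tfrac13,\tfrac12)\cup(\tfrac12,\tfrac23]\cup\{1\}$;

b) *for $d\ge2$, $\ |\nu|\le\big(d^n-(-1)^n\big)/(d+1)$, and this bound is attained in $\mathcal P(n,d)$.*

*Moreover,*

c) *every nonzero integer is the growth index of an operator of degree at most two in some dimension.*

**Proof**

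Part (a) holds because $\nu$ is a nonzero integer.

In a chain, $|w_{i+1}|=m_i|w_i|+(-1)^i$. By induction, $|w_r|\le(d^r-(-1)^r)/(d+1)$, with equality when all $m_i=d$. For $d\ge2$ this bound is nondecreasing in $r$, and (b) follows.

For (c), a $2$-chain ending in $w\ge1$ can be continued by $1-2w,\ 2w$. If $w\ge2$, it can also be continued by $1-w,\ 2w-1$. By induction every positive integer ends a $2$-chain. The step $w\mapsto1-w$ then gives every negative integer. ∎

For $d=2$, the first few dimensions give the following complete list.

| $n$ | indices first occurring in dimension $n$ | exponents $\alpha$ |
|---|---|---|
| 1 | $1$ | $1$ |
| 2 | $-1$ | $1/3$ |
| 3 | $2,\ 3$ | $2/3,\ 3/5$ |
| 4 | $-2,\ -3,\ -5$ | $2/5,\ 3/7,\ 5/11$ |
| 5 | $4,\ 5,\ 6,\ 7,\ 11$ | $4/7,\ 5/9,\ 6/11,\ 7/13,\ 11/21$ |

Thus a quadratic problem in four variables can have exponent $3/7$ or $5/11$, but not the intermediate value $4/9$.

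**Remark**

Passing to a weighted homogeneous principal part is a familiar device. For convex functions of finite type it appears in [Schulz, 1991], and Lemma 2.5 is an operator analogue of the fact that the Newton diagram of such a function has pure powers as vertices. The examples (3.5) are related to the chains of inequalities $x_{i+1}^d\le x_i$ used to test error bounds, as in [Borwein, Li & Yao, 2014].

## 4. Application to approximate solutions and proximal iterates

For a positive semidefinite linear problem with a nonempty bounded solution set, Subramanian [1985, Theorem 4.1] showed that approximants meet any prescribed tolerance in both feasibility and complementarity. For unsolvable polynomial problems, the growth index decides whether this remains true. It can also be described without reference to regularization, through
$$\rho(\delta)=\inf\{\|y\|:\ y\text{ solves }NLCP(F+q)\text{ for some }\|q\|\le\delta\}.$$

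**4.1 Theorem.** *Let $F\in\mathcal P(n,d)$, let $NLCP(F)$ be unsolvable, and let $\nu$ and $c$ be as in Theorem 3.1.*

a) *For $x=x(\varepsilon)$,*
$$|\langle x,F(x)\rangle|\sim c^2\varepsilon^{1/(1-2\nu)},\qquad\|F(x)-F(x)_+\|\sim c\,\varepsilon^{(\nu-1)/(2\nu-1)} .$$
*Both quantities tend to zero if and only if $\nu<0$.*

b) *If $NLCP(F)$ is feasible, then $\nu<0$. Every negative integer ending a $d$-chain of length at most $n$ with $m_1$ even is the growth index of a feasible problem in $\mathcal P(n,d)$.*

c) *If $\nu\ne1$, then $\rho(\delta)\asymp\delta^{-\nu/(\nu-1)}$ as $\delta\downarrow0$. If $\nu=1$, then $\rho(\delta)=\infty$ for small $\delta$.*

**Proof**

We have $F_i(x)=-\varepsilon x_i$ when $x_i>0$, and $F_i(x)\ge0$ when $x_i=0$. The two quantities in (a) therefore equal $\varepsilon\|x\|^2$ and $\varepsilon\|x\|$, and Theorem 3.1 applies.

For (b), let $y$ be feasible. Complementarity and monotonicity give
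$$\varepsilon\langle x,x-y\rangle\le\langle F(x),y-x\rangle\le\langle F(y),y-x\rangle\le\langle F(y),y\rangle .$$
As $\|x\|\to\infty$, it follows that $\varepsilon\|x\|^2$ is bounded. By (a), $\nu<0$.

For the second assertion of (b), take the operator (3.5) of the given chain. Since $m_1$ is even, it is monotone on $\Re\times\Re^{n-1}_+$. With $D=\operatorname{diag}(-1,1,\dots,1)$, the operator
$$\tilde F(x)=DF(e_1+Dx)$$
thus belongs to $\mathcal P(n,d)$. Its problem is feasible, because $\tilde F(e_1)=e_1$. In the notation of the proof of Theorem 3.1(b), $\nu<0$ gives $r\ge2$ and $y_1=s\le1$. So $\tilde y=D(y-e_1)$ satisfies
$$\tilde y\ge0,\qquad\tilde y_r=\xi_rR,\qquad\|\tilde y\|=O(R),\qquad\tilde F(\tilde y)=-b\varepsilon Re_r .$$
Therefore (3.6) holds for $\tilde F$ and $\tilde y$, and $\tilde F$ has growth index $\nu$.

For (c), note that $x$ solves $NLCP(F+q)$ with $q=\varepsilon x$. Hence
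$$\delta\ge\varepsilon\|x\|\quad\Longrightarrow\quad\rho(\delta)\le\|x\| .$$
For any solution $y$ of any $NLCP(F+q)$, (2.2) gives
$$\varepsilon\|x\|^2\le\varepsilon\|x\|\|y\|+\|q\|\|x\|+\|q\|\|y\| .$$
Hence
$$\delta\le\varepsilon\|x\|/3\quad\Longrightarrow\quad\rho(\delta)\ge\|x\|/2 .$$
Let $\alpha=\nu/(2\nu-1)$. If $\nu\ne1$, then $\alpha<1$. Take $\varepsilon=K\delta^{1/(1-\alpha)}$, with a small constant $K$ in the first implication and a large one in the second. This yields $\rho(\delta)\asymp\delta^{-\alpha/(1-\alpha)}=\delta^{-\nu/(\nu-1)}$. If $\nu=1$, then $\varepsilon\|x\|\to c$, and the second implication gives $\rho(\delta)=\infty$ for $\delta<c/3$. ∎

**Remark**

Every $2$-chain of length at least two has $m_1=2$. The growth indices of feasible unsolvable problems in $\mathcal P(n,2)$ are thus exactly the negative members of $W(n,2)$. The chain $1,-1$ gives
$$\tilde F(x)=\big(1-2(1-x_1)x_2,\ -(1-x_1)^2\big),$$
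which is the example of [Megiddo, 1977]. Its exponent $1/3$ is the smallest possible in any dimension and degree. For $d\ge3$ we have not determined which of the remaining negative indices belong to feasible problems of the same dimension.

**Remark**

The results fail for rational operators. Let
$$F(x)=\big(x_1,\ -(1-x_1)^2/(1+x_2)\big).$$
Its Jacobian satisfies $\langle Jh,h\rangle=\big(h_1+\frac{1-x_1}{1+x_2}h_2\big)^2$, so $F$ is monotone on the orthant. The point $(1,0)$ is feasible. However, $x(\varepsilon)=(0,\eta)$ with $\varepsilon\eta(1+\eta)=1$. The exponent is $1/2$, and $|\langle x,F(x)\rangle|\to1$.

Our last application is to the proximal point algorithm [Rockafellar, 1976]. Given $z^0\ge0$ and steps $\lambda_j>0$, the iterate $z^j$ solves the complementarity problem for the operator $z\mapsto F(z)+(z-z^{j-1})/\lambda_j$. We use the classical method of comparing the iterates with a single resolvent.

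**4.2 Theorem.** *Let $F\in\mathcal P(n,d)$, and let $NLCP(F)$ be unsolvable with growth index $\nu$. If $\Lambda_N=\lambda_1+\dots+\lambda_N\to\infty$, then*
$$\|z^N\|\asymp\Lambda_N^{\,\nu/(2\nu-1)} .$$

**Proof**

Apply (2.2) with $y=z^j$ and $q=(z^j-z^{j-1})/\lambda_j$. For every $\varepsilon>0$ and $x=x(\varepsilon)$, we get
$$\|z^j-x\|^2\le\langle z^{j-1}-x,\ z^j-x\rangle+\lambda_j\varepsilon\langle x,\ z^j-x\rangle. \tag{4.3}$$
Hence $\|z^j-x\|\le\|z^{j-1}-x\|+\lambda_j\varepsilon\|x\|$. Summing with $\varepsilon=1/\Lambda_N$ gives
$$\|z^j\|\le\|z^0\|+3\|x(1/\Lambda_N)\|\qquad(j\le N). \tag{4.4}$$
With Theorem 3.1, this is the upper bound.

For the lower bound take $\varepsilon=1/(K\Lambda_N)$ with $K=7^3$. By Corollary 3.7(a),
$$\|x(\varepsilon)\|\,/\,\|x(1/\Lambda_N)\|\ \longrightarrow\ K^{\nu/(2\nu-1)}\ge7 .$$
So for large $N$, (4.4) gives $\|z^j\|\le\|x\|/2$, and hence $\langle x,z^j-x\rangle\le-\|x\|^2/2$, for all $j\le N$. Using $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$ in (4.3), we obtain
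$$\|z^j-x\|^2\le\|z^{j-1}-x\|^2-\lambda_j\varepsilon\|x\|^2 .$$
Summation gives $\|z^N-x\|^2\le\|z^0-x\|^2-\|x\|^2/K$. Since $\langle z^0,x\rangle\ge0$, expanding the squares yields
$$2\|z^N\|\,\|x\|\ \ge\ \|x\|^2/K-\|z^0\|^2 .$$
Thus $\|z^N\|\ge\|x(\varepsilon)\|/(4K)$ for large $N$, and Theorem 3.1 gives the lower bound. ∎

**Remark**

With constant steps, the orders of divergence of proximal iterates on unsolvable problems in $\mathcal P(n,d)$ are therefore exactly $N^{\nu/(2\nu-1)}$, $\nu\in W(n,d)$. The order is at least $N^{1/3}$, is never $N^{1/2}$, and is linear as soon as it exceeds $N^{2/3}$.

## BIBLIOGRAPHY

1. Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, Berlin.

2. Borwein, J. M., Li, G. and Yao, L. (2014). Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets, *SIAM Journal on Optimization* **24**, pp 498–527.

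3. Brézis, H. (1973). *Opérateurs maximaux monotones*, North-Holland, Amsterdam.

4. Eaves, B. C. (1971). The linear complementarity problem, *Management Science* **17**, pp 612–634.

5. Facchinei, F. and Pang, J.-S. (2003). *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York.

6. Garcia, C. B. (1977). A note on the complementarity problem, *Journal of Optimization Theory and Applications* **21**, pp 529–530.

7. Megiddo, N. (1977). A monotone complementarity problem with feasible solutions but no complementary solutions, *Mathematical Programming* **12**, pp 131–132.

8. Pazy, A. (1971). Asymptotic behavior of contractions in Hilbert space, *Israel Journal of Mathematics* **9**, pp 235–240.

9. Reich, S. (1981). On the asymptotic behavior of nonlinear semigroups and the range of accretive operators, *Journal of Mathematical Analysis and Applications* **79**, pp 113–126.

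10. Rockafellar, R. T. (1976). Monotone operators and the proximal point algorithm, *SIAM Journal on Control and Optimization* **14**, pp 877–898.

11. Schulz, H. (1991). Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms, *Indiana University Mathematics Journal* **40**, pp 1267–1275.

12. Subramanian, P. K. (1985). *A note on least two norm solutions of monotone complementarity problems*, Technical Summary Report #2844, Mathematics Research Center, University of Wisconsin–Madison.

13. Sznajder, R. and Gowda, M. S. (1999). On the limiting behavior of the trajectory of regularized solutions of a $P_0$-complementarity problem, in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, Dordrecht.

14. Wang, T. and Pang, J.-S. (1994). Global error bounds for convex quadratic inequality systems, *Optimization* **31**, pp 1–12.

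15. Yi, M., Li, G. and Pong, T. K. (2026). Error bound for convex inequality systems via error-bound residual functions, arXiv:2612.36997.
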